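\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dk}{\mathbb{D}}
\newcommand{\Ff}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Hidden variables need half the description\\ of a product or stabiliser state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-qubit state can be learned from $O(n)$ two-outcome measurements, and so can a distribution over $O(n)$ hidden bits. For classically simulable states, is the first fact an instance of the second? We show that it is not, even for states with no entanglement, and we determine the number of hidden bits to leading order. Reproducing the two-outcome statistics of product states to constant error takes $(\frac12+o(1))\,n\log_2 n$ bits. The cost remains superlinear for measurements that can be simulated in polynomial time. Reproducing one Pauli measurement on a stabiliser state takes $\frac14n^2+O(n)$ bits, whether exactly or to constant error, and $(\frac n2-b)^2+O(n)$ bits at visibility $2^{-b}$. For both classes, the optimal hidden variable at constant error is asymptotically half as long as a description of the state.
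\end{abstract}

\section{Introduction}

Aaronson showed that a number of training examples linear in $n$ is enough to predict most two-outcome measurements on an $n$-qubit state~\cite{Aar07}. In studying when such predictions can also be computed efficiently, Yoganathan considers three classically simulable families~\cite{Yog19}. They are stabiliser states under Pauli measurements, slightly entangled states under low Schmidt rank measurements, and states described by a small ontological (hidden variable) model. The last family has its own Occam's razor: the random access code argument in the appendix of~\cite{Yog19} bounds the amount of training data in terms of the number of bits in the hidden variable.

This suggests asking whether the third family explains the other two. They contain $2^n$ distinguishable states, so they have no models of polynomial size. However, a hidden variable of $O(n)$ bits would already give a classical reason for Aaronson's linear bound. For stabiliser states in odd prime dimension there is such a variable, namely a point of the discrete phase space~\cite{Gro06}. Product states seem an even better candidate. Can $n$ unentangled qubits be replaced by $O(n)$ bits, if the qubits may be encoded jointly, only one yes/no question will be asked, and a constant error is allowed?

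We show that they cannot. The number of bits needed is $(\frac12+o(1))\,n\log n$, and the lower bound uses only measurement circuits of linear size. Circuits with just $O(\log n)$ gates on or across each line, which are simulable in polynomial time, still force $\Omega(n\log\log n)$ bits. For qubit stabiliser states the answer is $\frac14n^2+O(n)$, and we find how it decreases under depolarising noise. Describing the state itself takes about $n\log n$ bits in the first case and $\frac12n^2$ in the second. Hidden variables therefore save a factor of two in each case, and no more.

The size of ontological models was studied by Hardy~\cite{Har04}, who showed that an exact model of one qubit is infinite, and by Harrigan, Rudolph and Aaronson~\cite{HRA07}. For arbitrary states and constant error, the number of bits is $2^{n/2}$ up to factors polynomial in $n$~\cite{Raz99,GKK07,GS19}. For product states we know of no earlier bounds beyond the immediate $\Omega(n)$ and $n\log n+O(n)$. The closest result is due to Renner~\cite{Ren26}, who shows that when qubits come from separate senders, no fixed number of bits per qubit reproduces all joint measurements on arbitrarily many of them. Our lower bound allows a single sender and constant error, while our upper bound encodes each qubit separately.

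For stabiliser states the order $n^2$ is not new. Karanjai, Wallman and Bartlett give a bound of about $\frac12n^2$ bits for exact models that must follow \emph{sequences} of measurements~\cite{KWB18}. Anselm, Ding, Gilboa and Grewal obtain a quadratic advantage in one-way communication using only stabiliser operations~\cite{ADGG26}, and Gavinsky obtains a quadratic one-way advantage for a total function~\cite{Gav26}. Our contribution here is the leading constant for a single Pauli measurement, together with its dependence on the noise.

\subsubsection*{Organisation}

Section~\ref{sec:prelims} defines approximate models. Section~\ref{sec:upper} constructs a model for product states, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:stab} treats stabiliser states and is independent of the two preceding sections. One analytic lemma is proved in the Appendix.

\section{Approximate ontological models}
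\label{sec:prelims}

Logarithms and information quantities are in base $2$. A two-outcome measurement is specified by an operator $0\preceq E\preceq I$, and it accepts $\rho$ with probability $\Tr(E\rho)$. We add an error parameter to the definition used in~\cite{Yog19}.

\begin{definition}
\textit{($\epsilon$-model)} Let $\Cc_n$ be a class of $n$-qubit states and $\Mm_n$ a set of measurements. An $\epsilon$-model consists of a finite set $\Lambda$ of ontic states, a distribution $p_\rho$ on $\Lambda$ for each $\rho\in\Cc_n$, and a response function $f:\Lambda\times\Mm_n\to[0,1]$, such that
\begin{equation}
\Big|\sum_{\lambda\in\Lambda}p_\rho(\lambda)f(\lambda,E)-\Tr(E\rho)\Big|\le\epsilon
\qquad\text{for all }\rho\in\Cc_n,\ E\in\Mm_n .
\end{equation}
The model uses $\log|\Lambda|$ bits.
\end{definition}

We take $p$ and $f$ to be measurable. This can be arranged by rounding to finite nets, at an arbitrarily small cost in $\epsilon$. We impose no computational restriction on them. A fair coin is a $\frac12$-model, so only $\epsilon<\frac12$ is of interest.

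A model is also a one-way communication protocol, in which one party knows $\rho$ and sends $\lambda$ to another who knows $E$. The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:stab} are proved on average over fixed input distributions, so they also hold when the parties share randomness.

A pure state is \emph{$L$-entangled} if its Schmidt rank across every bipartition is at most $L$. The case $L=1$ is that of pure product states, so lower bounds for product states apply to every $L$. We keep track of the parameter in the low Schmidt rank measurements of~\cite{Yog19}.

\begin{definition}
\textit{($D$-bounded measurement)} A $D$-bounded measurement applies a circuit of one- and two-qubit gates, at most $D$ of which act on or across any given line, and then measures one line in the $Z$ basis.
\end{definition}

The definition in~\cite{Yog19} allows any polynomial $D$. When $D=O(\log n)$, these measurements on product states can be simulated classically in polynomial time~\cite{Joz06}.

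The benchmark for a model is the cost of describing the state. There are $2^n\prod_{j=1}^n(2^j+1)=2^{n^2/2+O(n)}$ stabiliser states~\cite{AG04}. Describing a product state to a small constant trace distance takes $n\log n+O(n)$ bits. Indeed, it suffices to give each Bloch vector to precision $\Theta(n^{-1/2})$. Conversely, the fidelity of a random product state with a fixed one is a product of $n$ independent uniform variables on $[0,1]$. It exceeds $c$ with probability at most $(\ln(1/c))^n/n!$.

\section{Half the description of a product state is enough}
\label{sec:upper}

A model can work at the coarser precision $n^{-1/4}$, provided that it rounds without bias. Pure states are extreme points, so unbiased rounding has to leave the Bloch ball slightly. The estimate below is a qubit-by-qubit relative of the variance calculation of Gosset and Smolin~\cite{GS19}.

\begin{theorem}\label{thm:upper}
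For $0<\epsilon<\frac12$, product states of $n$ qubits under all two-outcome measurements have an $\epsilon$-model with $|\Lambda|\le(10^4\sqrt n/\epsilon^2)^n$. For fixed $\epsilon$ it uses at most $\frac12n\log n+O(n)$ bits.
\end{theorem}

\begin{proof}
Define $\kappa$ and $\eta>0$ by $\kappa=36\eta^2=\epsilon^2/(8\sqrt n)$. Fix a Euclidean $\eta$-net of the unit sphere with at most $16/\eta^2$ points.
\begin{enumerate}
\item \emph{Rounding one qubit.} Let $x$ be its Bloch vector. For every unit vector $x'\perp x$, a net point $u$ nearest to $\sqrt{1-\eta^2}\,x+\eta x'$ satisfies $u\cdot x'\ge0$ and $|u-x|\le3\eta$. Hence, after projection onto $x^\perp$, the net points within $3\eta$ of $x$ have $0$ in their convex hull. So there is a random net point $u$ with $|u-x|\le3\eta$ and $\Ex u=\theta x$, where $1-\frac92\eta^2\le\theta\le1$.

Multiply $u$ by an independent factor in $\{1,1+9\eta^2\}$ with mean $1/\theta$. The resulting vector $v$ has mean $x$ and lies in a fixed set of at most $32/\eta^2\le10^4\sqrt n/\epsilon^2$ points. Let $\tau=\frac12(I+v_1X+v_2Y+v_3Z)$. In a basis in which the qubit is $\ket0$,
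\[
\tau=\begin{pmatrix}1+\zeta&w\\ \bar w&-\zeta\end{pmatrix},
\qquad \Ex\zeta=\Ex w=0,\qquad|\zeta|\le5\eta^2,\qquad|w|\le3\eta .
\]

\item \emph{The model.} Round the qubits independently, and let $\lambda=(\tau_1,\dots,\tau_n)$. Put $F=\Tr(E\,\tau_1\otimes\dots\otimes\tau_n)$, and let $f(\lambda,E)$ be the point of $[0,1]$ nearest to $F$. The mean of $F$ is the Born probability $\mu$, so the error is at most $\Ex|F-\mu|\le\sqrt{\operatorname{Var}F}$.

\item \emph{The variance.} For any $2\times2$ matrix $B$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Ex|\Tr(B\tau)|^2
&\le|B_{00}|^2+100\eta^4\big(|B_{00}|^2+|B_{11}|^2\big)+36\eta^2\big(|B_{01}|^2+|B_{10}|^2\big)\\
&\le(1+\kappa^2)\sum_{i,j\in\{0,1\}}\kappa^{i+j}|B_{ij}|^2 .
\end{align*}
Inequalities between positive semidefinite forms are preserved by tensor products. With $\Gamma=(1+\kappa^2)^n$, and $|\cdot|$ denoting Hamming weight in the exponent, we obtain
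\[
\Ex F^2\le\Gamma\sum_{i,j\in\{0,1\}^n}\kappa^{|i|+|j|}|E_{ij}|^2 .
\]
Every row and column of $E$ has norm at most $1$. The term $i=j=0$ is $\mu^2$, and the terms with exactly one index zero sum to at most $2\kappa$. Since $2\kappa^{|i|+|j|}\le\kappa^{2|i|}+\kappa^{2|j|}$, the remaining terms sum to at most $\sum_{i\ne0}\kappa^{2|i|}=\Gamma-1$. Finally $\Gamma\le1+\epsilon^4/32$, so $\operatorname{Var}F\le3(\Gamma-1)+4\kappa\le\epsilon^2$.\qedhere
\end{enumerate}
\end{proof}

\section{Slightly entangled states need superlinearly many hidden bits}
\label{sec:lower}

We now show that no joint encoding improves the leading term in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Fix $\epsilon<\frac12$. Every $\epsilon$-model for product states of $n$ qubits uses at least
\[
\tfrac12\,n\log n-O(n\log\log n)
\]
bits. This holds even if the only measurements are circuits of at most $n$ gates followed by a $Z$ measurement of one line.
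\end{theorem}

\begin{theorem}\label{thm:bounded}
Fix $\epsilon<\frac12$. There are constants $c,D_0>0$ such that, for $D_0\le D\le n$, every $\epsilon$-model for product states of $n$ qubits under $D$-bounded measurements uses at least $c\,n\log D$ bits.
\end{theorem}

Taking $D=\lceil\log n\rceil$ gives an efficiently simulable class that needs $\Omega(n\log\log n)$ bits. We do not know whether Theorem~\ref{thm:bounded} is tight when $D=n^{o(1)}$.

The measurements in both proofs check many linear relations between the amplitudes of randomly chosen qubits. Each relation is either almost exact or violated by roughly $n^{-1/2}$, and a quantum measurement detects the accumulated violations. This is a continuous analogue of the hidden matching and hypermatching problems~\cite{GKK07,VY11}.

Let $N$ be large, and set
\begin{gather*}
\ell=\lceil\log N\rceil,\qquad r=2\ell^6,\qquad k=\lfloor N/\ell^{15}\rfloor,\\
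\sigma=\ell^{14}N^{-1/2},\qquad K=\ell^{-14}N^{1/4},\qquad M=N(\log K^2-5).
\end{gather*}
Thus $M=\frac12N\log N-O(N\log\log N)$. Let $\Dk$ be the closed complex unit disc. For $z\in\Dk^N$, let $\ket{\psi_z}$ be the product state whose $i$-th qubit is proportional to $\ket0+r^{-1/2}z_i\ket1$. By a \emph{complex Gaussian} we mean a variable whose real and imaginary parts are independent standard normals.

\begin{definition}\label{def:test}
\textit{(Linear test)} Draw $z$ uniformly from $\Dk^N$. Draw $k$ disjoint ordered $r$-tuples $e_1,\dots,e_k$ of distinct indices uniformly at random, and call them edges. For each $m$, draw $a_m\in\mathbb C^r$ with complex Gaussian entries, and let $w_m$ be a complex Gaussian divided by $N$. Put
\[
y_m=\begin{cases}
a_m\cdot z_{e_m}+w_m&\text{in the clean experiment},\\
a_m\cdot z_{e_m}+w_m\pm\sigma&\text{in the perturbed experiment}.
\end{cases}
\]
The dot product is bilinear, the signs are uniform, and all draws are independent. The test is $t=(e_m,a_m,y_m)_{m\le k}$.
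\end{definition}

\begin{lemma}\label{lem:quantum}
Each test $t$ determines a measurement $E_t$ with at most $N$ gates, which acts on $N$ qubits and at most $N/\ell$ further qubits prepared in $\ket0$. Its average probability of accepting $\ket{\psi_z}$ is $o(1)$ in the clean experiment and $1-o(1)$ in the perturbed one.
\end{lemma}

\begin{proof}
For an edge with data $(e,a,y)$, let $\ket\phi$ be the unit vector proportional to
\[
\sqrt r\sum_{i=1}^r\bar a_i\ket{1_i}-\bar y\ket{0^r},
\]
where $1_i$ is the string with a single $1$, in position $i$. The measurement projects each edge onto its vector $\ket\phi$ or the orthogonal complement, and accepts if any edge is found in $\ket\phi$.

The vector $\ket\phi$ can be prepared with $O(r)$ gates, by rotating the first qubit and then passing the excitation along the edge. Undo this preparation, record in a flag whether the edge is all zero, and compute the OR of the flags. With workspace reused, this takes $O(kr)\le N$ gates and $O(k+r)\le N/\ell$ further qubits.

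Given $z$ and $t$, the edges respond independently, and an edge is found in $\ket\phi$ with probability
\begin{equation}\label{eq:edge}
\frac{|a\cdot z_e-y|^2}{\big(r\|a\|^2+|y|^2\big)\prod_{i\in e}\big(1+|z_i|^2/r\big)} .
\end{equation}
The product lies between $1$ and $3$. With probability $1-o(1)$, every edge has $r\le\|a\|^2\le4r$ and $|w|\le\ell/N$, and hence $|y|\le3r$. Then~\eqref{eq:edge} is at most $\ell^2/N^2$ in the clean experiment and is $\Omega(\sigma^2/r^2)$ in the perturbed one. The claim follows because $k\ell^2/N^2\to0$ and $k\sigma^2/r^2=\Theta(\ell)$.
\end{proof}

A hidden variable of $M$ bits should leave many coordinates uncertain at scale $1/K$. Call a random variable in $\Dk$ \emph{spread} if no closed disc of radius $1/K$ contains it with probability greater than $1-1/\ell$.

We compare distributions in the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It bounds the total variation distance and does not increase when a channel is applied to both arguments. Its square is jointly convex and is at most $\min\{2,\KL(P\|Q)\}$, where $\KL$ is relative entropy.

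\begin{lemma}\label{lem:smooth}
\textit{(Smoothing)} Let $Z_1,\dots,Z_r$ be independent variables in $\Dk$, at least $\ell^5$ of which are spread. Let $a$ and $w$ be as in Definition~\ref{def:test}. For fixed $a$, let $\mu_a$ be the law of $a\cdot Z+w$, and let $\mu_a'$ be the law of $a\cdot Z+w\pm\sigma$. Then $\Ex_a\,h^2(\mu_a,\mu_a')=O(1/N)$.
\end{lemma}

The proof is in the Appendix. The idea is that $\mu_a$ is smooth at scale $1/K$, so a symmetric perturbation moves it by only $O(\sigma^2K^2)$ in Hellinger distance.

\begin{lemma}\label{lem:classical}
Let $\lambda$ be a finitely valued variable generated from $z$ alone. Suppose that $\Pr(\lambda\mid z)\le2^Mq(\lambda)$ for all $z$ and $\lambda$, for some probability distribution $q$. Then the laws of $(\lambda,t)$ in the clean and perturbed experiments have total variation distance $O(\ell^{-1/2})$.
\end{lemma}

The first step of the proof is the conditioning argument of Raghavendra and Tan~\cite{RT12}. The last uses Enflo's inequality for the cube~\cite{Enf69}; see~\cite{AJP10} for an earlier use of such inequalities with Hellinger distance in communication complexity.

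\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{Revealing coordinates makes an edge nearly independent.} Let $\pi$ be an independent uniform permutation of $\{1,\dots,N\}$, and put
\[
Z_j=z_{\pi(j)},\qquad \Gg_j=(\lambda,\pi,Z_1,\dots,Z_j),\qquad I_j=I(Z_{j+1}:\Gg_j).
\]
By symmetry $I(Z_i:\Gg_j)=I_j$ for every $i>j$, so $I_j$ is nondecreasing. The coordinates of $z$ are independent, so the chain rule gives $\sum_{j<N}I_j=I(z:\lambda)\le M$. Hence $I_j\le M/(N-j)\le\ell$ for $j\le N/2$.

Let $T=\lfloor N/(2\ell)\rfloor$. The sum of $I_{j+r}-I_j$ over $T\le j<2T$ telescopes to at most $r\ell$. Fix $j$ in this range with $I_{j+r}-I_j\le r\ell/T$. Let $Q$ be the law of $(Z_{j+1},\dots,Z_{j+r})$ given $\Gg_j$, and let $Q^\times$ be the product of its marginals. Then
\begin{equation}\label{eq:pin}
\Ex\KL(Q\|Q^\times)=\sum_{i=0}^{r-1}(I_{j+i}-I_j)\le\frac{r^2\ell}{T}=O(\ell^{14}/N).
\end{equation}

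\item \emph{Many coordinates remain spread.} Let $J=\{\pi(1),\dots,\pi(j)\}$, so that $|J|\le N/\ell$. Except with probability $1/N$, we have $\Pr(\lambda\mid z_J)\ge q(\lambda)/N$. In that case the conditional density of the unrevealed coordinates, relative to the uniform law, is at most $2^MN$.

Write $\nu_i$ for the conditional law of $z_i$, and $u$ for the uniform law on $\Dk$. Relative entropy with respect to a product is superadditive, so $\sum_{i\notin J}\KL(\nu_i\|u)\le M+\log N$. The average term is at most
\[
\frac{\log K^2-4}{1-1/\ell}\le\log K^2-3 .
\]
By Markov's inequality, at least a fraction $1/\ell$ of the terms are at most $\log K^2-2$. Each corresponding coordinate is spread. Indeed, a disc $B$ of radius $1/K$ has $u(B)\le K^{-2}$, and data processing gives $\nu_i(B)\log K^2\le\KL(\nu_i\|u)+1$.

Given $(\lambda,J,z_J)$, the next $r$ indices of $\pi$ are a uniform sample without replacement from the complement of $J$. The expected number of spread coordinates among them is at least $2\ell^5$. By the Chernoff bound, which also holds without replacement~\cite{Hoe63}, the law $Q^\times$ satisfies the hypothesis of Lemma~\ref{lem:smooth} except with total probability $O(1/N)$.

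\item \emph{Perturbing one edge.} Run the experiment with $2k$ edges in place of $k$. For $S\subseteq\{1,\dots,2k\}$, let $P_S$ be the law of $\lambda$ and the test when exactly the edges in $S$ are perturbed. We claim that, for every $m\notin S$,
\begin{equation}\label{eq:one}
h^2(P_S,P_{S\cup\{m\}})=O(\ell^{14}/N).
\end{equation}
Take $e_m$ to be positions $j+1,\dots,j+r$ of $\pi$, and take the other edges from the first $(2k-1)r\le j$ positions. Everything except $(a_m,y_m)$ is then generated from $\Gg_j$ by the same channel in both cases. It therefore suffices to compare the two laws of $(\Gg_j,a_m,y_m)$. By~\eqref{eq:pin}, replacing $Q$ with $Q^\times$ moves each of them by $O(\ell^7/\sqrt N)$. After this replacement their squared distance is $O(1/N)$, by step 2 and Lemma~\ref{lem:smooth}. The triangle inequality proves~\eqref{eq:one}.

\item \emph{Perturbing all edges.} For any function $\Phi$ from subsets of $\{1,\dots,2k\}$ to a Hilbert space, and uniform $S$,
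\[
\Ex\|\Phi(S)-\Phi(S^c)\|^2\le\sum_{m=1}^{2k}\Ex\|\Phi(S)-\Phi(S\triangle\{m\})\|^2 .
\]
In terms of Walsh coefficients, the left side is $4\sum_{|R|\text{ odd}}\|\hat\Phi(R)\|^2$ and the right side is $4\sum_R|R|\,\|\hat\Phi(R)\|^2$. Taking $\Phi(S)=\sqrt{P_S}$, we find a set $S$ with
\[
h^2(P_S,P_{S^c})=O(k\ell^{14}/N)=O(1/\ell).
\]
We may assume $|S|\ge k$. Keep $\lambda$ and the data of $k$ edges in $S$, and discard the rest. This maps $P_S$ to the perturbed experiment and $P_{S^c}$ to the clean one.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=n-\lceil2n/\log n\rceil$ and prepare $\ket{\psi_z}\ket{0^{n-N}}$. This is a product state with enough spare qubits for Lemma~\ref{lem:quantum}. In an $\epsilon$-model, the means of $f(\lambda,E_t)$ in the two experiments must differ by at least $1-2\epsilon-o(1)$. If $|\Lambda|\le2^M$, then Lemma~\ref{lem:classical} with uniform $q$ shows that they differ by $o(1)$. Hence, for large $n$,
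\[
\log|\Lambda|>M=\tfrac12n\log n-O(n\log\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $N=\lfloor D/2\rfloor$, and choose $\lfloor n/(2N)\rfloor\ge n/(4N)$ disjoint intervals of $2N$ lines. In each, prepare $\ket{\psi_z}\ket{0^N}$ with an independent $z$. Set any remaining qubits to $\ket0$. By independence, some interval has
\[
I:=I(z:\lambda)\le(4N/n)\log|\Lambda| .
\]
The measurements $E_t$ on this interval are $D$-bounded. Averaging over the other intervals gives a channel from $z$ to $\lambda$ for which the two means of $f(\lambda,E_t)$ differ by at least $1-2\epsilon-o(1)$. Here $o(1)$ refers to $D\to\infty$.

Let $q$ be the marginal law of $\lambda$. The variable $\log(\Pr(\lambda\mid z)/q(\lambda))$ has mean $I$, and its negative part has mean at most $1$. It therefore exceeds $M-1$ with probability at most $(I+1)/(M-1)$. On this event, replace $\lambda$ by a new symbol $\bot$ with response $0$. The modified variable satisfies the hypothesis of Lemma~\ref{lem:classical}, with the equal mixture of $q$ and the point mass at $\bot$. It follows that
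\[
\frac{I+1}{M-1}\ge1-2\epsilon-o(1),
\]
and so $\log|\Lambda|\ge\frac18(1-2\epsilon-o(1))\,n\log D$.
\end{proof}

\section{Stabiliser states need half their description}
\label{sec:stab}

In this section the measurements are $(I+P)/2$, where $P$ is a nonidentity Pauli string. It is convenient to store the responses of an ontic state in an operator.

\begin{definition}
\textit{(Response operator)} A response operator is a Hermitian $A$ with $\Tr A=1$ and $|\Tr(AP)|\le1$ for every Pauli string $P$. An ontic state $\lambda$ corresponds to
\[
A_\lambda=2^{-n}\Big(I+\sum_{P\ne I}\big(2f(\lambda,\tfrac{I+P}2)-1\big)P\Big).
\]
\end{definition}

Every response operator describes a possible ontic state, and conjugation by a Clifford unitary preserves the set of response operators. If $\psi$ is a stabiliser state, then $\bra\psi A\ket\psi$ is the average of $\Tr(AP)$ over its signed stabiliser group. In particular it is at most $1$.

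\begin{definition}
\textit{(Visibility and advantage)} A model for the stabiliser states has visibility $\delta$ if, for every $\psi$,
\[
\sum_\lambda p_\psi(\lambda)A_\lambda=\delta\ket\psi\bra\psi+(1-\delta)\,I/2^n .
\]
It has advantage $\delta$ if $\sum_\lambda p_\psi(\lambda)\bra\psi A_\lambda\ket\psi\ge\delta$ for every $\psi$.
\end{definition}

Visibility $\delta$ means that the model exactly reproduces a depolarised stabiliser state, and it implies advantage $\delta$. An $\epsilon$-model has advantage $1-2\epsilon$.

\begin{theorem}\label{thm:stab}
Let $0\le b\le n/2$. Every model with advantage $2^{-b}$ uses at least $(\frac n2-b)^2-O(n)$ bits. There is a model with visibility $2^{-b}$ that uses at most $(\frac n2-b)^2+O(n)$ bits. The implied constants are absolute.

In particular, for each fixed $0\le\epsilon<\frac12$, the smallest $\epsilon$-model for stabiliser states under Pauli measurements uses $\frac14n^2+O(n)$ bits.
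\end{theorem}

For the lower bound we count the states that one response operator can serve. We first do this for a density matrix, where the count is much smaller.

\begin{lemma}\label{lem:list}
For any $n$-qubit density matrix $\rho$, at most $2\cdot4^{8n}$ stabiliser states satisfy $\bra\psi\rho\ket\psi\ge\frac14$.
\end{lemma}

\begin{proof}
By the normal form of~\cite{DD03}, a stabiliser state that is not orthogonal to $\ket{0^n}$ is supported on a linear subspace of some dimension $d$. Its amplitudes there have modulus $2^{-d/2}$, and there are $2^{d(d+3)/2}$ patterns of relative phases. So there are at most $2^{3nd}$ such states for each $d$. By Clifford symmetry, every row of the Gram matrix of the vectors $\ket\psi^{\otimes8n}$ has absolute sum at most $\sum_{d\ge0}2^{3nd-4nd}\le2$. Hence $\sum_\psi(\ket\psi\bra\psi)^{\otimes8n}\preceq2I$, which gives $\sum_\psi\bra\psi\rho\ket\psi^{8n}\le2$.
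\end{proof}

The next proof guesses stabilisers one at a time until Lemma~\ref{lem:list} applies. It is in the spirit of the counting method of Kleitman and Winston~\cite{KW82}.

\begin{lemma}\label{lem:count}
Let $A$ be a response operator, and let $0\le b\le n/2$ be an integer. At most $2^{n^2/4+nb-b^2+O(n)}$ stabiliser states satisfy $\bra\psi A\ket\psi\ge2^{-b}$.
\end{lemma}

\begin{proof}
We give a random procedure, depending only on $A$ and $b$, that outputs each such state with probability at least $2^{-(n^2/4+nb-b^2)-O(n)}$. This proves the lemma, since the probabilities sum to at most $1$.
\begin{enumerate}
\item \emph{The procedure.} Build stabiliser groups $\{I\}=G_0\subset G_1\subset\cdots$, where $G_j$ has $j$ independent generators. Let $\Pi_j$ be the projector onto the code space of $G_j$, and put $A_j=\Pi_jA\Pi_j$ and $H_j=\Tr A_j^2$.

The signed Pauli strings that commute with $G_j$ form $2\cdot4^{n-j}$ classes modulo $G_j$. To obtain $G_{j+1}$, adjoin a random class. If $j<2b+6$, choose it uniformly. Otherwise choose the class of $P$ with probability
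\[
\frac{\Tr(A_jP)^2}{2^{n-j+1}H_j}.
\]
These numbers sum to $1$, by Parseval's identity on the code space. Stop after a number of steps $j$ chosen uniformly from $\{0,\dots,n\}$, and output a uniform element of the list in Lemma~\ref{lem:list} for $\rho=A_j^2/H_j$. Output nothing if a class $\pm G_j$ is drawn, if some $H_j$ vanishes, or if the list is empty.

\item \emph{A random chain for the target state.} Fix $\psi$ with $\bra\psi A\ket\psi\ge\delta:=2^{-b}$. By Clifford covariance we may take $\psi=\ket{0^n}$. Consider a uniformly random complete chain of subgroups of its stabiliser group. Then $\Pi_j$ projects onto the strings in a subspace $V_j\subseteq\Ff_2^n$, and $V_{j+1}$ is a uniform hyperplane in $V_j$. Put
\[
\Delta_j=\sum_{x\in V_j\setminus\{0\}}|A_{xx}|^2,
\qquad
\Sigma_j=\sum_{\substack{x,y\in V_j\setminus\{0\}\\x\ne y}}|A_{xy}|^2 .
\]
Parseval's identity gives $\Delta_0\le1$ and $\Sigma_0\le\Tr A^2\le2^n$. A nonzero string survives a step with probability at most $\frac12$. Two distinct nonzero strings are linearly independent, so both survive with probability at most $\frac14$. Thus $2^j\Delta_j$ and $4^j\Sigma_j$ are nonnegative supermartingales. By the maximal inequality, with probability at least $\frac78$,
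\begin{equation}\label{eq:decay}
\Delta_j\le16\cdot2^{-j}\quad\text{and}\quad\Sigma_j\le16\cdot2^{n-2j}\qquad\text{for all }j .
\end{equation}

The class $P_j$ adjoined at step $j$ acts on $V_j$ as a uniform nontrivial character $\chi$, so
\[
\Tr(A_jP_j)=A_{00}+\sum_{x\in V_j\setminus\{0\}}\chi(x)A_{xx}.
\]
The last sum has second moment at most $2\,\Ex\Delta_j\le2^{1-j}$. Its modulus therefore exceeds $\delta/2$ with probability at most $2^{2b+3-j}$. Summing over $j$, we find that with probability at least $\frac34$,
\begin{equation}\label{eq:large}
\Tr(A_jP_j)\ge\delta/2\qquad\text{for all }2b+6\le j<n .
\end{equation}
Call a chain \emph{good} if~\eqref{eq:decay} and~\eqref{eq:large} hold. At least half of all chains are good.

\item \emph{The probability of reaching the target.} Let $J$ be the first $j$ with $\|A_j\ket\psi\|^2\ge H_j/4$. This is a stopping time, it is at most $n$, and $\psi$ belongs to the list at time $J$. Since $H_j\le\Delta_j+\Sigma_j+2\|A_j\ket\psi\|^2$, a good chain has
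\[
H_j\le2(\Delta_j+\Sigma_j)\le64\cdot2^{n-2j}\qquad\text{for }j<J .
\]
Let $p_j$ be the probability that the procedure, having reached $G_j$, adjoins $P_j$. The uniform chain has $2^{n-j}-1$ choices at this step. So the procedure outputs $\psi$ with probability at least
\begin{equation}\label{eq:output}
\frac1{2(n+1)4^{8n}}\;\Ex\prod_{j<J}(2^{n-j}-1)\,p_j ,
\end{equation}
where the expectation is over the uniform chain.

On a good chain, the $j$-th factor is at least $2^{-(n-j)-2}$ if $j<2b+6$, and at least $\delta^2/(16H_j)\ge2^{-(n+2b-2j)-10}$ otherwise. In both cases it is at least $2^{-c_j-10}$, where
\[
c_j=\max\{0,\min\{n-j,\ n+2b-2j\}\}.
\]
Comparison with an integral gives
\[
\sum_{j\ge0}c_j\le n+(2bn-2b^2)+\tfrac14(n-2b)^2=\tfrac14n^2+nb-b^2+n .
\]
Substituting into~\eqref{eq:output} completes the proof.\qedhere
\end{enumerate}
\end{proof}

Step 2 is where qubits differ from qudits of odd prime dimension. There the distinct strings $x$ and $-x$ always survive together, and the phase point operator $\sum_x\ket x\bra{-x}$ is supported on exactly these pairs.

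\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $\delta=2^{-b}$. We may assume that $n$ is large.
\begin{enumerate}
\item \emph{The lower bound.} Let $b'=\lceil b\rceil+1$. If $b'>n/2$ there is nothing to prove. Otherwise Lemma~\ref{lem:count} shows that, for each $\lambda$, the fraction of stabiliser states with $\bra\psi A_\lambda\ket\psi\ge\delta/2$ is at most $\theta=2^{-(n/2-b')^2+O(n)}$. For uniform $\psi$,
\[
\delta\le\Ex_\psi\max_\lambda\bra\psi A_\lambda\ket\psi\le\delta/2+|\Lambda|\,\theta .
\]
This gives $\log|\Lambda|\ge(\frac n2-b)^2-O(n)$.

\item \emph{An exact model.} We use the phase point operator of the rebit Wigner function~\cite{DABR15},
\[
A_*=2^{n/2-1}\big(\ket{0^n}\bra{+^n}+\ket{+^n}\bra{0^n}\big).
\]
It has trace $1$ and $\Tr(A_*P)\in\{0,\pm1\}$, so it is a response operator. If $\ket W$ is the uniform superposition over a linear subspace $W$, then $\bra WA_*\ket W=1$.

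Every stabiliser state is equivalent to a graph state under single-qubit Clifford gates~\cite{VDD04}. Split the vertices into two fixed halves, and remove the edges within each half by controlled-$Z$ gates. There are at most $n^2/4$ possible edges of this kind. Hadamard gates on one half turn the remaining bipartite graph state into a state $\ket W$. Thus $\ket\psi=C\ket W$, where $C$ belongs to a fixed set of at most $24^n2^{n^2/4}$ Clifford unitaries.

Let the ontic state be $PCA_*C^\dagger P$, with $P$ uniform in the stabiliser group of $\psi$. Since $\bra\psi CA_*C^\dagger\ket\psi=1$, it responds correctly to every stabiliser of $\psi$. Averaging over $P$ removes every other Pauli coefficient. So the model has visibility $1$ and uses at most $\frac14n^2+O(n)$ bits. Mixing in the ontic state $I/2^n$ covers $0\le b<3$.

\item \emph{Lower visibility.} Let $b\ge3$. By adding a qubit in the state $\ket0$, we may assume that $n$ is even. Put $a=\lceil n/2-b\rceil+2$ and $m=n-2a$. Let $\Ss$ be the set of states
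\[
2^{-(n-a)/2}\sum_{x\in W}(-1)^{Q(x+U)}\ket x ,
\]
where $U\subseteq W\subseteq\Ff_2^n$ are subspaces of dimensions $a$ and $n-a$, and $Q$ is a quadratic form on $W/U$ equivalent to $x_1x_2+\dots+x_{m-1}x_m$. The sum of $(-1)^Q$ over $W/U$ is $2^{m/2}$, so $A_*$ has expectation $2^{a-n/2}$ in each of these states.

Distinct triples $(U,W,Q)$ give distinct states. There are at least $2^{a(n-a)+am}$ pairs $(U,W)$. There are $\Omega(2^{m(m-1)/2})$ forms $Q$, because a constant fraction of alternating matrices are invertible and each of those is the polar form of at least one such $Q$. Hence $\Ss$ contains a fraction $\alpha\ge2^{-a^2-O(n)}$ of all stabiliser states.

For a given $\psi$, average $CA_*C^\dagger$ over the Clifford unitaries with $C^\dagger\ket\psi\in\Ss$. The result commutes with every Clifford unitary fixing $\psi$. For $\psi=\ket{0^n}$ these include all $Z$ strings and all CNOT circuits. The average is therefore
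\[
\delta'\ket\psi\bra\psi+(1-\delta')I/2^n,\qquad\text{where }\delta'\ge2^{a-n/2}-2^{-n}\ge2\delta .
\]
Now sample $\lceil2^{7n}/\alpha\rceil$ independent uniform Clifford unitaries, once for all $\psi$. Apply the Chernoff and Hoeffding bounds, with a union bound over the $2^{O(n^2)}$ pairs $(\psi,P)$. With positive probability, every $\psi$ has at least $2^{7n-1}$ sampled unitaries with $C^\dagger\ket\psi\in\Ss$, and their average of $\Tr(CA_*C^\dagger P)$ is within $2^{-3n}$ of $\delta'\bra\psi P\ket\psi$ for all $P\ne I$. Fix such a sample.

To prepare $\psi$, use the uniform mixture of these operators with probability $\delta/\delta'\le\frac12$. Cancel the remaining errors exactly with the response operators $(I\pm P)/2^n$, which takes total probability at most $4^n2^{-3n}\le\frac12$. Put the rest of the probability on $I/2^n$. This model has visibility $\delta$ and uses at most $a^2+O(n)=(\frac n2-b)^2+O(n)$ bits.\qedhere
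\end{enumerate}
\end{proof}

\appendix
\section*{Appendix}

Here we prove Lemma~\ref{lem:smooth}. We show that $a\cdot Z+w$ almost always contains an independent summand with a fixed smooth density of width about $1/K$. We identify $\mathbb C$ with $\mathbb R^2$, and write $\hat g$ for the characteristic function of a density $g$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Divide $\ell^5$ of the spread variables into $\ell^2$ groups of size $s=\ell^3$. Write $w$ as a sum of $\ell^2$ independent complex Gaussians, each divided by $N\ell$, and assign one to each group. For a given group and fixed coefficients, let $g$ be the density of the sum of its terms $a_iZ_i$ and its share of $w$.
\begin{enumerate}
\item \emph{High frequencies are negligible.} Let $Z_i'$ be an independent copy of a spread variable $Z_i$. Then $|Z_i-Z_i'|>1/K$ with probability at least $1/\ell$. So, for $|\xi|\ge K$,
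\[
\Ex_{a_i}\Big|\Ex_{Z_i}\exp\big(\mathrm i\operatorname{Re}(\bar\xi a_iZ_i)\big)\Big|^2
=\Ex\exp\big(-\tfrac12|\xi|^2|Z_i-Z_i'|^2\big)\le1-\frac1{3\ell}.
\]
The characteristic function of the share of $w$ is positive and has integral $2\pi N^2\ell^2$. By independence and the Cauchy--Schwarz inequality,
\[
\Ex_a\int_{|\xi|\ge K}|\hat g(\xi)|\,d\xi\le2\pi N^2\ell^2\exp(-\ell^2/6)=o(1/N).
\]
Call the group \emph{good} if this integral is at most $1/N$ and its coefficients satisfy $\sum_i|a_i|\le10s$. By Markov's inequality, each group is good with probability at least $\frac12$. These events are independent. For a good group, $g$ has mass $1-o(1)$ in the disc of radius $11s$ about the origin.

\item \emph{A good group dominates a step function.} Fix a real even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on the unit disc. Put $\varphi_K(x)=K^2\varphi(Kx)$. For a good group, Fourier inversion gives $\|g-g*\varphi_K\|_\infty\le1/N$. Let
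\[
\omega(x)=\sup_{|v|\le2c/K}|\varphi_K(x+v)-\varphi_K(x)| .
\]
Its integral does not depend on $K$ and tends to $0$ with $c$. Fix an absolute constant $c>0$ for which $\int\omega\le\frac14$.

Tile the plane with axis-parallel squares of side $c/K$, and let $g_-(x)\ge0$ be the infimum of $g$ on the square containing $x$. Then
\[
g_-(x)\ge g(x)-(g*\omega)(x)-2/N .
\]
Integrating over the disc of radius $11s$ gives $\int g_-\ge\frac34-o(1)\ge\frac12$. Thus $g$ dominates one half of a mixture of uniform laws on squares.

\item \emph{The whole sum has a smooth summand.} Let $B(x)=\max\{0,1-x^2\}^4$. Let $\beta$ be the law with density proportional to $B(x_1)$ on $[-1,1]^2$, rescaled to a square of side $c/K$. The mean of $B$ on $[-1,1]$ is $\frac{128}{315}>\frac13$, so the uniform law on that square dominates $\beta/3$. The law of a good group can therefore be written as $\frac16\,\beta*\nu_1+\frac56\,\nu_2$, for some probability measures $\nu_1,\nu_2$.

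Convolving all the groups and the remaining terms, we obtain
\[
\mu_a=(1-\theta_a)\,\beta*\nu+\theta_a\,\nu',
\]
where $\nu,\nu'$ are probability measures and $\theta_a$ is $\frac56$ raised to the number of good groups. In particular $\Ex_a\theta_a\le(11/12)^{\ell^2}=O(1/N)$. Let $\beta'$ be $\beta$ perturbed by $\pm\sigma$. Convexity and data processing give
\begin{equation}\label{eq:reduce}
h^2(\mu_a,\mu_a')\le h^2(\beta,\beta')+2\theta_a .
\end{equation}

\item \emph{Perturbing the smooth summand.} Put $\gamma=2\sigma K/c=O(N^{-1/4})$, so that $\gamma\le\frac12$ for large $N$. Let
\[
B_\gamma(x)=\tfrac12\big(B(x+\gamma)+B(x-\gamma)\big),\qquad B^*(x)=\max_{|v|\le\gamma}B(x+v).
\]
Since $|B''|\le48\sqrt B$, we have $|B_\gamma-B|\le24\gamma^2\sqrt{B^*}$. We also have $B+B_\gamma\ge B^*/4$. Indeed, the maximum defining $B^*$ is attained at an endpoint unless $|x|\le\gamma$, and in that case $B(x)\ge(3/4)^4$. Hence
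\[
\big(\sqrt B-\sqrt{B_\gamma}\big)^2\le\frac{(B-B_\gamma)^2}{B+B_\gamma}=O(\gamma^4)
\]
wherever $B+B_\gamma>0$. Both functions vanish outside $[-2,2]$, so $h^2(\beta,\beta')=O(\gamma^4)=O(1/N)$. Averaging~\eqref{eq:reduce} over $a$ proves the lemma.\qedhere
\end{enumerate}
\end{proof}

\end{document}
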